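# A Short Proof of the Guarantee for Weighted Safe Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Wei, Peng, Ghosh and Liu (2024) on Weighted Safe Actor-Critic (WSAC), with one necessary correction to a parameter. The proof treats each critic as an empirical risk minimizer and bounds its risk from both sides with one telescoping sum. Its only outside ingredient is Bernstein's inequality. We show that: (i) the reward bound holds as published, with explicit constants; (ii) the cost bound holds, with the slack $V_{\max}/\lambda$ improved to $1/\lambda$, once the cost critic has regularization weight $2\lambda$ instead of $2$; (iii) with the published weight, the cost bound fails on a two-armed bandit for every $\lambda>3/2$. The same argument gives safe robust policy improvement.

## 1 Introduction

Safe offline reinforcement learning (RL) uses a fixed dataset to find a policy with high reward and low cost. The WSAC algorithm of Wei et al. (2024) trains two adversarial critics and an actor that pays a rectified penalty, of weight $\lambda$, for exceeding the cost of a reference policy. Their main result, Theorem 5.2, states that the output matches any covered reference policy in both reward and cost at rate $1/\sqrt N$, up to a cost slack of $V_{\max}/\lambda$.

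The published proof splits the reward gap into four terms. One term contains the true value function $Q^\pi$, which a second argument must then remove. The two parts of the critic's objective are concentrated separately and later reassembled. The cost bound is asserted by analogy.

None of this splitting is needed if the critic's objective is kept whole. Our contributions are the following.

1. We prove the theorem from a lower bound on the objective at every function, an upper bound at one good function, and the basic inequality for empirical risk minimization. Both bounds come from the same identity.
2. We cover reward and cost with one lemma. It yields a smaller cost slack and shows that the cost critic's weight should be $2\lambda$.
3. We show that the cost bound is false with the printed weight $2$, so the printed statement cannot be proved verbatim. For that weight we prove the bound with an explicit extra term.

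**Table 1.** Ingredients of the two proofs.

| Step | Wei et al. (2024) | This paper |
|---|---|---|
| MDP identities | Performance difference lemma, an extension of it, and a four-term decomposition through an auxiliary reward | One telescoping sum |
| True value function | Introduced, then approximated | Not used |
| Sampling error | Four lemmas (3, 4, 5, 7) | One application of Bernstein's inequality |
| Cost critic | By analogy | Same lemma as the reward critic |
| Cost slack | $V_{\max}/\lambda$ | $1/\lambda$ |

## 2 Related Work

**Adversarially trained critics:** Relative pessimism is due to Cheng et al. (2022), building on Xie et al. (2021). Zhu et al. (2023) combined it with the weighted average Bellman error. The weight $2$ and the use of Bernstein's inequality for $\ell_2$ coverage are theirs. Their analysis, which Wei et al. (2024) follow, is the closest to ours. Li et al. (2026) study the actor and take the critic's guarantee as an assumption. Ko et al. (2025) treat offline constrained RL under partial coverage with a different algorithm. We know of no other proof of the WSAC theorem.

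**Telescoping and value intervals:** The identity we use is the standard Bellman flow equation. It also underlies potential-based reward shaping (Ng et al., 1999) and the performance difference lemma (Kakade and Langford, 2002). Combined with the latter, it gives the four-term decomposition of Cheng et al. (2022). Jiang and Huang (2020) observed that realizable weights bound a minimax objective from one side and realizable values bound it from the other. We apply their idea to the relative objective, with a different policy on each side.

## 3 Preliminaries

### 3.1 Constrained Markov Decision Process

The process has a state space $\mathcal S$, a finite action space $\mathcal A$, a transition kernel $\mathcal P$, a discount $\gamma\in[0,1)$ and an initial distribution $\rho$. Rewards are $r=R(s,a)\in[0,1]$ and costs are $c=C(s,a)\in[-1,1]$. Put $V_{\max}=1/(1-\gamma)$ and $\{x\}_+=\max\{x,0\}$.

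The occupancy $d^\pi$ of a policy $\pi$ is the mixture of the laws of $(s_t,a_t)$ with weights $(1-\gamma)\gamma^t$. We write $\mathbb E_\pi$ for expectation over $(s,a)\sim d^\pi$ and $s'\sim\mathcal P(\cdot\mid s,a)$. The normalized returns are $J_r(\pi)=\mathbb E_\pi[r]$ and $J_c(\pi)=\mathbb E_\pi[c]$.

### 3.2 Function Approximation

The learner has a finite policy class $\Pi$ and three finite classes of functions on $\mathcal S\times\mathcal A$:

- reward critics $\mathcal F$, with values in $[0,V_{\max}]$;
- cost critics $\mathcal G$, with values in $[-V_{\max},V_{\max}]$;
- weights $\mathcal W$, with values in $[0,B_w]$, including the constant $1$.

Write $f(s,\pi)=\sum_a\pi(a\mid s)f(s,a)$ and $(\mathcal T_r^\pi f)(s,a)=\mathbb E[r+\gamma f(s',\pi)\mid s,a]$. Define $\mathcal T_c^\pi$ in the same way with $c$ in place of $r$. Let $\mu$ be the behavior policy.

**Assumption 3.1 (Approximate realizability).** For every $\pi\in\Pi$ there are $g_r\in\mathcal F$ and $g_c\in\mathcal G$ such that, for all $p\in\Pi\cup\{\mu\}$,
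$$\mathbb E_p[(g_r-\mathcal T_r^\pi g_r)^2]\le\epsilon_1,\qquad \mathbb E_p[(g_c-\mathcal T_c^\pi g_c)^2]\le\epsilon_1 .$$

Zhu et al. (2023) obtain the case $p=\mu$ by assuming $\mu\in\Pi$, and Wei et al. use it tacitly in their Lemma 5. It cannot be dropped, by Proposition 6.1(c).

### 3.3 Offline RL

The dataset $\mathcal D$ contains $N$ independent transitions $(s,a,r,c,s')$ with $(s,a)\sim d^\mu$. Its empirical average is $\mathbb E_{\mathcal D}$. A reference policy $\pi_{\rm ref}\in\Pi$ is given.

**Assumption 3.2 (Bounded weights).** Every $w\in\mathcal W$ satisfies $\mathbb E_\mu[w^2]^{1/2}\le C^*_{\ell_2}$.

**Assumption 3.3 (Single-policy coverage).** The ratio $d^{\pi_{\rm ref}}/d^\mu$ exists and belongs to $\mathcal W$.

Since $1\in\mathcal W$, both $B_w$ and $C^*_{\ell_2}$ are at least $1$. For $\delta\in(0,1)$, let $L=\log(8|\mathcal F||\mathcal G||\Pi||\mathcal W|/\delta)$ and define
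$$\epsilon_{stat}=V_{\max}C^*_{\ell_2}\sqrt{\frac LN}+\frac{V_{\max}B_wL}{N},\qquad \varepsilon(b)=6(1+b)\epsilon_{stat}+(2+bC^*_{\ell_2})\sqrt{\epsilon_1}.$$
Apart from the constant $8$, this $\epsilon_{stat}$ is the one in the full statement of the theorem in Appendix B.3 of Wei et al. Their error term is recovered through
$$\varepsilon(2)\le18\,\epsilon_{stat}+4C^*_{\ell_2}\sqrt{\epsilon_1}.$$

## 4 The Critic as an Empirical Risk Minimizer

For $\nu\in\{\mu,\mathcal D\}$, WSAC is built from
$$\begin{aligned}
\mathcal L_\nu(\pi,f)&=\mathbb E_\nu[f(s,\pi)-f(s,a)],\\
\mathcal E_\nu(\pi,f)&=\max_{w\in\mathcal W}\big|\mathbb E_\nu[w(s,a)(f(s,a)-r-\gamma f(s',\pi))]\big|,
\end{aligned}$$
and from $\hat{\mathcal E}_\nu$, which is $\mathcal E_\nu$ with $c$ in place of $r$. Given $\lambda>0$ and weights $\beta_r,\beta_c\ge0$, the critics for $\pi$ are
$$f_r\in\arg\min_{f\in\mathcal F}\ \mathcal L_{\mathcal D}(\pi,f)+\beta_r\mathcal E_{\mathcal D}(\pi,f),\qquad
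f_c\in\arg\min_{f\in\mathcal G}\ -\lambda\mathcal L_{\mathcal D}(\pi,f)+\beta_c\hat{\mathcal E}_{\mathcal D}(\pi,f).\tag{1}$$
The published theorem takes $\beta_r=\beta_c=2$.

**One problem for both critics.** Let $(y,J,\mathcal H,b)$ be either
$$(r,\ J_r,\ \mathcal F,\ \beta_r)\qquad\text{or}\qquad(-c,\ -J_c,\ -\mathcal G,\ \beta_c/\lambda).\tag{2}$$
Suppressing $\pi$ from the notation, put
$$\ell_f=f(s,\pi)-f(s,a),\qquad \Delta_f=f(s,a)-y-\gamma f(s',\pi),$$
$$e_\nu(f)=\max_{w\in\mathcal W}|\mathbb E_\nu[w\Delta_f]|,\qquad \Phi_\nu(f)=\mathbb E_\nu[\ell_f]+b\,e_\nu(f).$$
Then (1) says that $f_r$ in the first case, and $-f_c$ in the second, minimizes the empirical risk $\Phi_{\mathcal D}$ over $\mathcal H$.

**The idea.** Take $b=2$. Coverage implies that every $f$ has population risk at least
$$J(\pi_{\rm ref})-J(\mu)-\mathbb E_{\pi_{\rm ref}}[f(s,\pi_{\rm ref})-f(s,\pi)].$$
Realizability implies that some function has risk at most $J(\pi)-J(\mu)$, up to approximation error. A minimizer obeys both bounds, and $J(\mu)$ cancels.

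**Lemma 1.** *Under Assumptions 3.1–3.3, with probability at least $1-\delta$, the following holds in both cases of (2), for every $\pi\in\Pi$ and every minimizer $f$ of $\Phi_{\mathcal D}$:*
$$J(\pi_{\rm ref})-J(\pi)\le\mathbb E_{\pi_{\rm ref}}[f(s,\pi_{\rm ref})-f(s,\pi)]+\varepsilon(b)+(2-b)\,e_\mu(f).$$
*If $\pi_{\rm ref}=\mu$, the last term can be omitted.*

The proof is in Appendix B.1. The last term vanishes at $b=2$, which for the cost critic means $\beta_c=2\lambda$.

## 5 Theoretical Analysis of WSAC

### 5.1 Main Algorithm

> **Algorithm 1** (WSAC of Wei et al., with the two weights named separately).
>
> Start from any $\pi_1\in\Pi$. For $k=1,\dots,K$:
>
> 1. Compute $f_r^k$ and $f_c^k$ from (1) with $\pi=\pi_k$.
> 2. Pass the payoff $U^k(s,\pi)=f_r^k(s,\pi)-\lambda\{f_c^k(s,\pi)-f_c^k(s,\pi_{\rm ref})\}_+$ to a policy optimization oracle, and receive $\pi_{k+1}\in\Pi$.
>
> Return the mixture $\bar\pi$, which draws $k$ uniformly and then follows $\pi_k$.

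**Definition 5.1 (Optimization error).** The oracle's average regret against $\pi_{\rm ref}$ is
$$\epsilon_{opt}=\frac1K\sum_{k=1}^K\mathbb E_{\pi_{\rm ref}}\big[U^k(s,\pi_{\rm ref})-U^k(s,\pi_k)\big].$$
A no-regret oracle guarantees $\epsilon_{opt}\le o(1)$ as $K\to\infty$.

This is the regret used in the first display of Appendix B.2 of Wei et al., where actions are averaged before the positive part is taken. An oracle for bounded functions of $(s,a)$ controls it when given $f_r^k(s,a)-\lambda\chi_k(s)f_c^k(s,a)$, where $\chi_k(s)$ is the indicator of $f_c^k(s,\pi_k)>f_c^k(s,\pi_{\rm ref})$. Its regret on that sequence equals $\epsilon_{opt}$.

The pseudocode of Wei et al. can also be read as taking the positive part action by action. For deterministic $\pi_{\rm ref}$, the resulting regret is at least $\epsilon_{opt}$ by convexity, so our bounds cover it. For stochastic $\pi_{\rm ref}$, that reading makes the theorem false, by Proposition 6.1(b).

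### 5.2 Theoretical Guarantees

**Theorem 5.2 (Main Theorem).** *Suppose Assumptions 3.1–3.3 hold. Run Algorithm 1 with $\lambda>0$, $\beta_r=2$ and $\beta_c=b\lambda$, where $b\ge0$. Let $\bar{\mathcal E}=\frac1K\sum_k\hat{\mathcal E}_\mu(\pi_k,f_c^k)$. With probability at least $1-\delta$,*
$$J_r(\pi_{\rm ref})-J_r(\bar\pi)\le\varepsilon(2)+\epsilon_{opt},\tag{3}$$
$$J_c(\bar\pi)-J_c(\pi_{\rm ref})\le\varepsilon(b)+\frac{1+\varepsilon(2)+\epsilon_{opt}}{\lambda}+(2-b)\bar{\mathcal E}.\tag{4}$$
*In particular, for $\beta_c=2\lambda$ and $\lambda\ge1$,*
$$J_c(\bar\pi)-J_c(\pi_{\rm ref})\le2\varepsilon(2)+\{\epsilon_{opt}\}_++\frac1\lambda.\tag{5}$$

The proof is in Appendix B.2.

**Remark 5.3.** Inequality (3) is the published reward bound, and it includes the published choice $\beta_c=2$. For nonnegative optimization error, (5) is the published cost bound with $1/\lambda$ in place of $V_{\max}/\lambda$. Choosing $\beta_c=2\lambda$ is the same as keeping the weight $2$ and deleting $\lambda$ from the cost critic in (1). For the unmodified algorithm, (4) applies with the extra term $(2-2/\lambda)\bar{\mathcal E}$.

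**Remark 5.4.** Small penalties are also covered. Let $b=2$ and $\epsilon_{opt}\ge0$. For $\lambda\le V_{\max}/2$, the published cost bound is trivial because cost gaps never exceed $2$. For $V_{\max}/2<\lambda<1$, (4) gives it with $\epsilon_{opt}/\lambda\le2\epsilon_{opt}$ in place of $\epsilon_{opt}$. Proposition 6.1(d) shows that the coefficient $1/\lambda$ is exact, for either sign of $\epsilon_{opt}$.

### 5.3 Safe Robust Policy Improvement

When the reference is the behavior policy, any weights will do. This gives the guarantee of Theorem 5.6 of Wei et al., with explicit dependence on the weights.

**Theorem 5.5.** *Suppose Assumptions 3.1 and 3.2 hold and $\pi_{\rm ref}=\mu$. For any $\beta_r,\beta_c\ge0$ and $\lambda>0$, with probability at least $1-\delta$,*
$$J_r(\mu)-J_r(\bar\pi)\le\varepsilon(\beta_r)+\epsilon_{opt},\qquad
J_c(\bar\pi)-J_c(\mu)\le\varepsilon(\beta_c/\lambda)+\frac{1+\varepsilon(\beta_r)+\epsilon_{opt}}\lambda .$$

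The proof is also in Appendix B.2.

## 6 Counterexamples

The following examples justify the places where our statement differs from the printed one. They play no part in the proofs of the theorems.

**Proposition 6.1.** *For each item below there are bandit instances, indexed by $N$, with $V_{\max}=1$, $\epsilon_1=0$ and $\epsilon_{stat}\to0$, on which the conclusion holds with probability tending to $1$.*

*(a) **The printed weight fails.** Let $\lambda>3/2$, $\beta_r=\beta_c=2$ and $1/\lambda<t<2-2/\lambda$. All assumptions hold, $\mu\in\Pi$ and $\epsilon_{opt}\le o(1)$. Yet $J_c(\bar\pi)-J_c(\pi_{\rm ref})\ge t-o(1)$, where $t>V_{\max}/\lambda$.*

*(b) **The positive part must follow the average.** If it is taken action by action and $\lambda>2$, the regret for that payoff is at most $0$ while the reward gap tends to $1/2$.*

*(c) **Realizability is needed under $\mu$.** If Assumption 3.1 is imposed only for $p\in\Pi$, then $\epsilon_{opt}\le0$ while the reward gap tends to $1/2$.*

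*(d) **The regret coefficient is exact.** For any $\lambda>0$ and $t\in[0,2]$, we have $\epsilon_{opt}=\lambda t-1$ and the cost gap equals $(1+\epsilon_{opt})/\lambda$.*

The constructions are in Appendix B.3.

## 7 Conclusion

The WSAC guarantee follows from one telescoping identity, applied to the reference policy and to the current policy, together with uniform convergence of the critic's objective. The argument treats reward and cost alike, identifies the weight that the cost critic needs, and removes the horizon from the cost slack.

## References

- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Cheng, C.-A., Xie, T., Jiang, N., and Agarwal, A. (2022). Adversarially trained actor critic for offline reinforcement learning. *ICML*. arXiv:2202.02446.
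- Jiang, N. and Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*. arXiv:2002.02081.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Ko, S., Tewari, A., and Hong, K. (2025). Offline constrained reinforcement learning under partial data coverage. arXiv:2505.17506.
- Li, X., Zhang, Y., and Jiang, N. (2026). Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811.
- Ng, A. Y., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*.
- Wei, H., Peng, X., Ghosh, A., and Liu, X. (2024). Adversarially trained weighted actor-critic for safe offline reinforcement learning. *NeurIPS*. arXiv:2401.00629.
- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*. arXiv:2106.06926.
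- Zhu, H., Rashidinejad, P., and Jiao, J. (2023). Importance weighted actor-critic for optimal conservative offline reinforcement learning. *NeurIPS*. arXiv:2301.12714.

# Supplementary Material

## A Auxiliary Lemmas

**Lemma 2 (Telescoping).** *For all policies $\pi,p$ and every bounded $f$,*
$$\mathbb E_\mu[\ell_f]=J(p)-J(\mu)+\mathbb E_p[\ell_f]+\mathbb E_p[\Delta_f]-\mathbb E_\mu[\Delta_f].\tag{6}$$

*Proof.* We have $y+\ell_f+\Delta_f=f(s,\pi)-\gamma f(s',\pi)$. Along a trajectory of $p$, therefore,
$$\mathbb E_p[y+\ell_f+\Delta_f]=(1-\gamma)\sum_{t\ge0}\mathbb E\big[\gamma^tf(s_t,\pi)-\gamma^{t+1}f(s_{t+1},\pi)\big]=(1-\gamma)\,\mathbb E_{s\sim\rho}[f(s,\pi)].$$
The right side does not depend on $p$. Equating the left sides for $p$ and for $\mu$ gives (6). ∎

**Lemma 3 (Uniform convergence).** *With probability at least $1-\delta$, in both cases of (2) and for all $\pi\in\Pi$ and $f\in\mathcal H$,*
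$$|\Phi_{\mathcal D}(f)-\Phi_\mu(f)|\le3(1+b)\epsilon_{stat}.$$

*Proof.* We use Bernstein's inequality (Boucheron et al., 2013, Chapter 2). It states that if $|Z|\le M$ and $\mathbb E[Z^2]\le\sigma^2$, then the average of $N$ independent copies of $Z$ is within $\sigma\sqrt{2L/N}+4ML/(3N)$ of $\mathbb E[Z]$, with probability at least $1-2e^{-L}$.

The risk $\Phi_\nu(f)$ is the maximum of $\mathbb E_\nu[Z]$ over the variables $Z=\ell_f\pm bw\Delta_f$ with $w\in\mathcal W$. Since $|\ell_f|,|\Delta_f|\le2V_{\max}$, we may take
$$M=2(1+b)V_{\max}B_w,\qquad \sigma=2(1+b)V_{\max}C^*_{\ell_2}.$$
The resulting deviation is at most $3(1+b)\epsilon_{stat}$. Over both cases there are at most $4|\mathcal F||\mathcal G||\Pi||\mathcal W|$ variables, so the total failure probability is at most $\delta$. Taking a maximum preserves a uniform error bound. ∎

## B Missing Proofs

### B.1 Proof of Lemma 1

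Work on the event of Lemma 3. Fix $\pi\in\Pi$ and a minimizer $f$ of $\Phi_{\mathcal D}$. Let $g\in\mathcal H$ be the function $g_r$ or $-g_c$ that Assumption 3.1 provides for $\pi$.

*Lower bound at $f$.* Apply (6) with $p=\pi_{\rm ref}$. Both $d^{\pi_{\rm ref}}/d^\mu$ and $1$ lie in $\mathcal W$, so each of the last two terms has absolute value at most $e_\mu(f)$. Hence
$$\Phi_\mu(f)\ge J(\pi_{\rm ref})-J(\mu)-\mathbb E_{\pi_{\rm ref}}[f(s,\pi_{\rm ref})-f(s,\pi)]-(2-b)\,e_\mu(f).\tag{7}$$
If $\pi_{\rm ref}=\mu$, those two terms cancel, and (7) holds without its last term.

*Upper bound at $g$.* Apply (6) to $g$ with $p=\pi$, noting that $\mathbb E_\pi[\ell_g]=0$. The conditional mean of $\Delta_g$ given $(s,a)$ is, up to sign, the residual in Assumption 3.1. By Cauchy–Schwarz, $|\mathbb E_\pi[\Delta_g]|$ and $|\mathbb E_\mu[\Delta_g]|$ are at most $\sqrt{\epsilon_1}$, and $e_\mu(g)\le C^*_{\ell_2}\sqrt{\epsilon_1}$. Hence
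$$\Phi_\mu(g)\le J(\pi)-J(\mu)+(2+bC^*_{\ell_2})\sqrt{\epsilon_1}.\tag{8}$$

*Comparison.* Since $\Phi_{\mathcal D}(f)\le\Phi_{\mathcal D}(g)$, Lemma 3 gives $\Phi_\mu(f)\le\Phi_\mu(g)+6(1+b)\epsilon_{stat}$. Substituting (7) and (8) proves the lemma. ∎

### B.2 Proof of Theorems 5.2 and 5.5

By definition, $\epsilon_{opt}=X+\lambda Y$, where
$$X=\frac1K\sum_k\mathbb E_{\pi_{\rm ref}}\big[f_r^k(s,\pi_{\rm ref})-f_r^k(s,\pi_k)\big],\qquad
Y=\frac1K\sum_k\mathbb E_{\pi_{\rm ref}}\big[\{f_c^k(s,\pi_k)-f_c^k(s,\pi_{\rm ref})\}_+\big].$$
Lemma 1 is uniform over $\Pi$, so it applies to the data-dependent iterates. Apply it to $f_r^k$ and to $-f_c^k$, use $x\le\{x\}_+$, and average over $k$:
$$J_r(\pi_{\rm ref})-J_r(\bar\pi)\le X+\varepsilon(2),\tag{9}$$
$$J_c(\bar\pi)-J_c(\pi_{\rm ref})\le Y+\varepsilon(b)+(2-b)\bar{\mathcal E}.\tag{10}$$

Since $Y\ge0$, we have $X\le\epsilon_{opt}$, and (9) gives (3). The left side of (9) is at least $-1$, so
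$$\lambda Y=\epsilon_{opt}-X\le\epsilon_{opt}+1+\varepsilon(2).$$
Substituting this into (10) gives (4), and (5) follows for $b=2$ and $\lambda\ge1$.

If $\pi_{\rm ref}=\mu$, Assumption 3.3 holds because $1\in\mathcal W$. The last clause of Lemma 1 gives (9) with error $\varepsilon(\beta_r)$, and (10) with error $\varepsilon(\beta_c/\lambda)$ and no final term. The same two steps then prove Theorem 5.5. ∎

### B.3 Proof of Proposition 6.1

Each instance has one state, $\gamma=0$ and $\mathcal W=\{1,d^{\pi_{\rm ref}}/d^\mu\}$. We identify a policy on the actions $\{0,1\}$ with its probability $x$ of action $1$.

In (a)–(c), take $K=N$ and let the oracle be exponential weights on these two actions, with $\pi_1=1/2$ and step size $\eta=K^{-1/2}$. Given payoffs $u^k$, it adds $\eta(u^k(1)-u^k(0))$ to the log-odds of $\pi_k$. For payoffs in an interval of length $M$, its average regret is at most $\log2/(\eta K)+\eta M^2/8=o(1)$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

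The increment takes at most two values in each example, so at most $K^2$ iterates are possible over all datasets. Let $\Pi$ consist of these policies, $\pi_{\rm ref}$ and, except in (c), $\mu$. Then $\log|\Pi|=O(\log N)$, and $\epsilon_{stat}\to0$ for fixed $\delta$.

**(a)** Choose $q\in(t/2+1/\lambda,1)$ and set
$$R(a)=a,\quad C(a)=2a-1,\quad \pi_{\rm ref}=0,\quad\mu=q,\quad\mathcal F=\{R\},\quad\mathcal G=\{C,0\}.$$
Let $\hat q$ be the empirical frequency of action $1$. At policy $x$, the cost critic's objective is
$$2\lambda(\hat q-x)\ \text{ for } f=C,\qquad 2\max\Big\{|2\hat q-1|,\frac{1-\hat q}{1-q}\Big\}\ \text{ for } f=0.$$
The second value tends to $2$ in probability, while $2\lambda(q-t/2)>2$. So, with probability tending to $1$, the critic returns $0$ whenever $x\le t/2$.

The actor's payoff is $x$ when the cost critic is $0$, and $(1-2\lambda)x$ when it is $C$. This holds under either placement of the positive part. The log-odds therefore rise by $\eta$ whenever $\pi_k\le t/2$, and never fall by more than $2\lambda\eta$ in one round. After $O(\sqrt K)$ rounds they stay above the log-odds of $t/2$ minus $2\lambda\eta$. The cost gap is thus $\frac2K\sum_k\pi_k\ge t-o(1)$.

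**(b)** Set $R(a)=C(a)=a$, $\mathcal F=\mathcal G=\{R\}$ and $\pi_{\rm ref}=\mu=1/2$. The action-by-action payoffs are $u(0)=0$ and $u(1)=1-\lambda/2<0$. Hence $\pi_k\le1/2$, and the regret against $\pi_{\rm ref}$ is at most $0$. The log-odds fall by $\eta|u(1)|$ in every round, so $\frac1K\sum_k\pi_k\to0$ and the reward gap tends to $1/2$.

**(c)** Add a third action that only $\mu$ uses. Listing values at the actions $0,1,2$, set
$$\mu=(\tfrac14,\tfrac14,\tfrac12),\quad R=(\tfrac12,0,1),\quad f=(\tfrac12,1,1),\quad g=(\tfrac12,0,0).$$
Take $\mathcal F=\{f,g\}$, $C=0$, $\mathcal G=\{0\}$ and $\pi_{\rm ref}=0$. The function $g$ has zero residual under every policy in $\Pi$. With $\beta_r=2$, however, at policy $x$ we have
$$\Phi_\mu(f)=\tfrac18+\tfrac x2,\qquad\Phi_\mu(g)=\tfrac{11}8-\tfrac x2 .$$
The second exceeds the first by at least $1/4$. By Lemma 3, with probability tending to $1$ the critic always returns $f$. Then $\epsilon_{opt}\le0$ and $\frac1K\sum_k\pi_k\to1$, so the reward gap tends to $1/2$.

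**(d)** Set $R(a)=a$, $C(a)=ta-1$, $\mathcal F=\{R\}$, $\mathcal G=\{C\}$, $\Pi=\{0,\frac12,1\}$, $\pi_{\rm ref}=0$ and $\mu=1/2$. With $K=1$ and $\pi_1=1$, we have $\epsilon_{opt}=\lambda t-1$, and the cost gap is $t=(1+\epsilon_{opt})/\lambda$. ∎
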